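# SHARP EXPONENTIAL BOUNDS FOR MULTIVARIATE SELF-NORMALIZED SUMS UNDER A KURTOSIS CONDITION

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: Primary 60E15; secondary 60F10, 62G15, 62H15.

Keywords: Exponential inequalities; self-normalization; Hotelling's statistic; kurtosis; large deviations.

**Abstract**

We prove an explicit tail bound for the squared norm of the self-normalized sum of $n$ i.i.d. centered vectors of $\mathbb R^q$ with finite kurtosis. It needs no symmetry, holds at every level $q\le t<n$ and has no additive remainder. Its exponent is a Bernoulli relative entropy. For each fixed dimension and each bound on the kurtosis of the standardized norm, this exponent is the exact worst-case large deviation rate. When the kurtosis of affine functions is bounded by a fixed $K\ge3$, we also find the asymptotics of the logarithm of the worst-case tail for $q=o(n)$, $t\to\infty$ and $\liminf t/q>1$.

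## 1 Introduction

Consider independent copies $Z_1,\dots,Z_n$ of a centered random vector $Z\in\mathbb R^q$ whose covariance matrix $S^2=E(ZZ')$ is invertible. Write $\overline Z_n=n^{-1}\sum_i Z_i$, $S_n^2=n^{-1}\sum_i Z_iZ_i'$ and $\gamma_4=E\|S^{-1}Z\|^4$, where $\|\cdot\|$ is the Euclidean norm. One always has $\gamma_4\ge q^2$. Our object is

$$Q_n=n\overline Z_n'S_n^{-2}\overline Z_n=\max_{\lambda\in\mathbb R^q}\frac{n(\lambda'\overline Z_n)^2}{\lambda'S_n^2\lambda}\in[0,n].\tag{1}$$

If $S_n^2$ is singular, $S_n^{-2}$ is its Moore–Penrose inverse and $0/0=0$. Hotelling's statistic is an increasing function of $Q_n$, so explicit tail bounds for $Q_n$ give confidence regions for a mean with guaranteed coverage.

For symmetric laws, Pinelis [17] bounded the tail of $Q_n$ by $2e^3/9$ times the $\chi^2(q)$ tail $\overline F_q$. Without symmetry some restriction on the law is needed [2]. Bertail, Gautherat and Harari-Kermadec [3] gave explicit bounds in terms of $\gamma_4$, and a regularized statistic is treated in [9].

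More precise results exist, but they are asymptotic or have unspecified constants. Large deviations for a fixed law are studied in [18, 7]. For a fixed law in fixed dimension, $\Pr(Q_n\ge t)\sim\overline F_q(t)$ when $t=o(n^{1/3})$. This was shown under $3+\delta$ moments in [13] and recently under three moments in [12]; see also [10]. Cai and Fang [4] prove Wasserstein bounds and, conditionally on a conjecture, a moderate deviation estimate with explicit dependence on $q$.

This paper determines the best exponent in an inequality valid for all laws with a given kurtosis bound, and attains it at finite $n$ with explicit constants. The inequality holds in every dimension and includes levels $t$ proportional to $n$. We know of no earlier determination of this exponent for the multivariate statistic. The proof uses no symmetrization. It compares the sample directly with a Bernoulli sample.

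## 2 Exponential bounds with the optimal exponent

Theorem 1 b) of [3] states that, for $n>q$ and $a>1$,

$$\Pr(Q_n\ge t)\le 2q\,e^{1-\frac{t}{2q(1+a)}}+C(q)\Big(\frac{n^3}{\gamma_4}\Big)^{\frac{q-1}{q+1}}\exp\Big(-\frac{n(1-1/a)^2}{\gamma_4(q+1)}\Big),\tag{2}$$

with an explicit $C(q)$. Theorem 2 b) of [3] raises the first exponent to $t/(2(1+a))$, which is still less than half of the Gaussian exponent $t/2$. In both results the last term does not decrease with $t$. It is small only if $n$ is large compared with $\gamma_4(q+1)\ge q^3$.

We measure kurtosis on affine functions. We say that $(H_K)$ holds if

$$E(c+\lambda'Z)^4\le K\big(E(c+\lambda'Z)^2\big)^2\qquad\text{for all }c\in\mathbb R,\ \lambda\in\mathbb R^q.$$

Taking $c=\pm1$ and $E(\lambda'Z)^2=1$ shows that $K\ge2$. Gaussian vectors satisfy $(H_3)$ in every dimension.

Put $p=1/K$ and $\sigma^2=p(1-p)$. For $0<\tau<1$, define

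$$\theta=\theta_K(\tau)=2\operatorname{arsinh}\Big(\frac1{2\sigma}\sqrt{\frac{\tau}{1-\tau}}\Big),\qquad s=\frac{pe^{-\theta}}{1-p+pe^{-\theta}},\qquad I_K(\tau)=\mathrm{kl}(s,p),\tag{3}$$

where $\mathrm{kl}(s,p)=s\log\frac sp+(1-s)\log\frac{1-s}{1-p}$. By continuity, set $I_K(1)=-\log(1-p)$.

**Theorem 1.** *Let $Z,Z_1,\dots,Z_n$ be i.i.d. centered vectors of $\mathbb R^q$ with invertible covariance matrix, and let $q\le t<n$.*

**a)** *If $(H_K)$ holds, then*

$$\Pr(Q_n\ge t)\le 2\Big(\frac{et}{q}\Big)^{q/2}\exp\big\{-nI_K(t/n)+2q\,\theta_K(t/n)\big\}.\tag{4}$$

*In particular,*

$$\Pr(Q_n\ge t)\le 2\Big(\frac{et}{q}\Big)^{q/2}\exp\Big\{-\frac t2+\frac{K-2}{3\sqrt{K-1}}\,\frac{t^{3/2}}{\sqrt n}+2q\sqrt{\frac{(K+2)t}{n-t}}\Big\}.\tag{5}$$

**b)** *If $\gamma_4\le\gamma<\infty$, then $(H_K)$, and hence (4) and (5), hold with*

$$K=K(\gamma,q):=1+\tfrac14\Big(\sqrt{\gamma-q^2}+\sqrt{\gamma-q^2+4q}\Big)^2.$$

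**c)** *If $E(\lambda'Z)^4\le\kappa\,(E(\lambda'Z)^2)^2$ for all $\lambda$, they hold with $K=K(\kappa,1)\le\kappa+2$, whatever the dimension.*

For fixed $K$, $q$ and $t$, the right side of (5) tends to $2(et/q)^{q/2}e^{-t/2}$ as $n\to\infty$. This is twice the Chernoff bound for $\overline F_q(t)$.

The proof, given in the Appendix, rests on the following observation. If $Q_n\ge t$, some affine function $y(z)=p-\lambda'z$ has empirical mean $s$ and empirical second moment at most $s$, like a Bernoulli sample with frequency $s$. Its true mean is $p$. If its true second moment is at most $p$, two moments suffice to give the exponent $\mathrm{kl}(s,p)$. Otherwise the empirical second moment matrix of $(1,S^{-1}Z)$ has an eigenvalue below $s/p$, and $(H_K)$ gives the same exponent. Most of the work consists in making both estimates uniform in $\lambda$ at the price $(et/q)^{q/2}e^{2q\theta}$.

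The next theorem shows that the exponent and the dimension factor are sharp on the logarithmic scale, and that the required sample size has the right order. All laws considered are centered, with invertible covariance matrix.

**Theorem 2.**

**a)** *Fix $q\ge1$ and $\gamma\ge q^2$, and let $K=K(\gamma,q)$. There is a bounded law on $\mathbb R^q$ with $\gamma_4=\gamma$ such that, for all $n$ and $0<t<n$,*

$$\Pr(Q_n\ge t)\ge\frac1{n+1}\exp\big\{-nI_K(t/n)-\theta_K(t/n)-2\big\}.\tag{6}$$

*Consequently, for $0<\tau<1$,*

$$\lim_{n\to\infty}\frac1n\log\sup_{\gamma_4\le\gamma}\Pr(Q_n\ge\tau n)=-I_K(\tau).$$

**b)** *Fix $K\ge3$. Let $q$ and $t\le n$ depend on $n$, with $q/n\to0$, $t\to\infty$ and $\liminf t/q>1$. Then, the supremum being over the laws on $\mathbb R^q$ satisfying $(H_K)$,*

$$-\log\sup\Pr(Q_n\ge t)\ \sim\ nI_K(t/n)-\frac q2\log\frac{et}q.\tag{7}$$

**c)** *If $K\ge4$ and $n\le Kq/8$, some law on $\mathbb R^q$ satisfying $(H_K)$ has $\Pr(Q_n=n)\ge1/2$.*

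**Remark 1.** Taking $t=10q$ in (5) gives $\Pr(Q_n\ge10q)\le2e^{-q}$ whenever $n\ge100Kq$. By Theorem 2 c), the order $Kq$ cannot be reduced. For bounded $K$, a sample size linear in $q$ thus replaces the cubic one required by (2).

**Remark 2.** The law in Theorem 2 a) is bounded, so the existence of further moments does not by itself improve the exponent. Lemma 4 below and Theorem 2 also show that the coefficient of $t^{3/2}/\sqrt n$ in (5) cannot be lowered, for $K\ge3$ or for $K=K(\gamma,q)$.

**Remark 3.** We do not claim that the constant in the term $2q\theta_K$ is optimal. For a fixed law and $1\ll t\ll n^{1/3}$, bound (4) exceeds $\overline F_q(t)$ by a factor of order $t$. In that range the asymptotic result of [12] is more precise and needs fewer moments. Our results concern general laws and do not replace Pinelis' moment-free inequality for symmetric ones.

## A Proofs of the main results

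The quantities $Q_n$ and $\gamma_4$ and condition $(H_K)$ are invariant under invertible linear maps. In A.1 and A.2 we therefore take $S^2=\mathrm{Id}_q$. With $\tau=t/n$ and the notation (3), put $I=I_K(\tau)$ and

$$g=e^{-\theta},\quad m=1-p+pg,\quad \rho=\tanh\frac\theta2=\frac{1-g}{1+g},\quad \Delta=p-s,\quad v=\Delta^2+s(1-s).$$

We have $\Delta=\sigma^2(1-g)/m$ and $s(1-s)=\sigma^2g/m^2$. Hence $\Delta^2/(s(1-s))=4\sigma^2\sinh^2(\theta/2)=\tau/(1-\tau)$, and

$$\tau=\Delta^2/v,\qquad v=\sigma^2-(1-2p)\Delta\le\sigma^2,\qquad I=-\theta s-\log m.\tag{8}$$

Since $p\le1/2$ and $4\sigma^2\le1$, we also have

$$1\le\frac1m\le1+\rho,\qquad 1-g=\frac{2\rho}{1+\rho},\qquad 4\sigma^2\rho^2\le\tau\le4\sigma^2\sinh^2\frac\theta2.\tag{9}$$

### A.1 Some lemmas

We start with the method of mixtures [5], in its standard PAC-Bayesian form (see [1, 16]). We write $\mathrm{KL}$ for the relative entropy.

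**Lemma 1.** *Let $\nu_0$ be a probability measure on a parameter space. Let $f_\xi(z)>0$ and $\overline m(\xi)$ be measurable, with $Ef_\xi(Z)\le\overline m(\xi)<\infty$. Suppose that for each sample in an event $\mathcal E$ there is a probability measure $\nu$ such that*

$$\sum_{i=1}^n\int\log f_\xi(Z_i)\,\nu(d\xi)-n\log\int\overline m\,d\nu-\mathrm{KL}(\nu,\nu_0)\ge L,\tag{10}$$

*all terms being finite. Then $\Pr(\mathcal E)\le e^{-L}$.*

*Proof.* The variable $W=\int\prod_i\big(f_\xi(Z_i)/\overline m(\xi)\big)\nu_0(d\xi)$ has mean at most 1. By a change of measure and Jensen's inequality, $\log W$ is at least the left side of (10). Apply Markov's inequality. $\square$

The second lemma places a parabola above a Gaussian curve, with contact at 0 and 1. As $\theta\to0$ it becomes, after rescaling, Delyon's inequality $e^{x-x^2/6}\le1+x+x^2/3$ [6]. It is a dual counterpart of the result of Nishiyama and Sason [15] that two-point laws minimize the relative entropy for given means and variances. Their work is applied to self-normalized limit theorems in [11].

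**Lemma 2.** *Let $k=\theta/\rho-2$, $\alpha=\theta-k$, $D=\alpha-1+g$ and*

$$G(y)=\exp(-\alpha y-ky^2),\qquad F(y)=1-\alpha y+Dy^2.$$

*i) We have $0<k<\rho\theta$, $\ 0<(1+\rho)D\le2\rho^2$, $\ 0<\alpha\le2\rho$ and $G\le e^{3/2}$.*

*ii) $G\le F$ on $\mathbb R$. At 0 and 1, the two functions have the same values and the same derivatives.*

*iii) With $M=1+\alpha+D+0.6k$, we have $(1+\rho)(D+kM)\le2\rho^2e^\theta$.*

*Proof.* i) Since $\theta=2\operatorname{artanh}\rho$,

$$k=2\sum_{i\ge1}\frac{\rho^{2i}}{2i+1},\qquad \rho\theta=2\sum_{i\ge1}\frac{\rho^{2i}}{2i-1}.$$

Thus $k<\rho\theta$ and

$$\frac{2\rho^2}3\le k\le\frac{2\rho^2}{3(1-\rho^2)}.\tag{11}$$

From $\theta=\rho(2+k)$ and (9), we get $(1+\rho)D=\rho\theta-k=2\rho^2-k(1-\rho^2)$, which lies in $(0,2\rho^2]$. Then $\alpha=1-g+D\in(0,2\rho]$, and $\max\log G=\alpha^2/(4k)\le3/2$.

ii) The contact at 0 is clear, and $G(1)=g=F(1)$. The derivatives $G'(1)=-g(\theta+k)$ and $F'(1)=\theta-k-2(1-g)$ agree by the definition of $k$.

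The derivative of $F/G$ is $\big(F'+(\alpha+2ky)F\big)/G$. Its numerator is a cubic with leading coefficient $2kD>0$. This cubic vanishes at 0, at 1 and, by Rolle's theorem, at a point in between. Therefore 0 and 1 are the global minimizers of $F/G$, and the minimum is 1.

iii) Put $j=k(1+\rho)/\rho$. Since $e^\theta-1=2\rho/(1-\rho)$, (11) gives $j\le(e^\theta-1)/3$. We also have $jk/\rho\le e^\theta-1$. For $\theta\le3$ this follows from $k/\rho\le\theta$, and for $\theta>3$ from $jk/\rho\le2\theta^2\le e^\theta-1$.

Now $(1+\rho)(D+k)=2\rho^2(1+j/2)$, while $\alpha\le2\rho$ and $D\le\rho$. Hence

$$\frac{(1+\rho)(D+kM)}{2\rho^2}=1+\frac j2+j\,\frac{\alpha+D+0.6k}{2\rho}\le1+2j+0.3\,\frac{jk}\rho\le e^\theta.\qquad\square$$

We turn to the smallest eigenvalue, denoted by $\mu_1$. The next lemma plays the role of Lemma 3 in [3]. The use of Lemma 1 for this problem is due to Oliveira [16], and smoothing over spherical caps to Mourtada [14]. The choice of $f_\xi$ below preserves the exact one-dimensional exponent of Hoeffding [8, Theorem 3].

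**Lemma 3.** *Assume $(H_K)$. Let $X_i=(1,Z_i')'\in\mathbb R^{q+1}$ and $\Sigma_n=n^{-1}\sum_iX_iX_i'$. For $\zeta\ge0$ and $0<\delta\le1/2$,*

$$\Pr\Big(\mu_1(\Sigma_n)\le\frac{s}{p(1+\zeta)}\Big)\le\sqrt{q+1}\;\delta^{-q/2}\exp\Big\{-nI+n\theta\delta\,\frac{p(1-g)}m-n\theta s\,\frac{(1-\delta)\zeta}{1+\zeta}\Big\}.$$

*Proof.* Let $X=(1,Z')'$, so that $E(XX')=\mathrm{Id}_{q+1}$. For a unit vector $\xi\in\mathbb R^{q+1}$, define

$$f_\xi(x)=e^{-\theta p(\xi'x)^2}+u(x),\qquad u(x)=\frac{\theta p\delta\|x\|^2}{q+1}.$$

The variable $W=p(\xi'X)^2$ satisfies $EW=p$ and $EW^2\le p$. The function $w\mapsto(1-e^{-\theta w})/w=\int_0^\theta e^{-yw}dy$ is convex and decreasing. Jensen's inequality under the probability with density $W/p$ therefore gives $E(1-e^{-\theta W})\ge p(1-g)$. So we may take $\overline m=m+\theta p\delta$.

Let $\nu_0$ be uniform on the unit sphere, and let $\xi_0$ be a unit eigenvector for $\mu_1(\Sigma_n)$. Put $r^2=\delta(q+2)/(q+1)<1$. Let $\nu$ be the law of $\pm(1-\|w\|^2)^{1/2}\xi_0+w$, where $w$ is uniform in the ball of radius $r$ of $\xi_0^\perp$ and the sign is fair and independent of $w$. The covariance of $w$ is $r^2/(q+2)$ times the identity of $\xi_0^\perp$, so

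$$\int\xi\xi'\,d\nu=(1-\delta)\xi_0\xi_0'+\frac\delta{q+1}\mathrm{Id}_{q+1}.\tag{12}$$

On each hemisphere the surface element is $(1-\|w\|^2)^{-1/2}dw\ge dw$. Thus $d\nu/d\nu_0$ is at most half the area of the sphere divided by the volume of that ball:

$$\frac{d\nu}{d\nu_0}\le c_q\,\delta^{-q/2},\qquad c_q=\frac{\sqrt\pi\,\Gamma(q/2+1)}{\Gamma((q+1)/2)}\Big(\frac{q+1}{q+2}\Big)^{q/2}.$$

We have $c_1^2=\pi^2/6<2$. For $q\ge2$, the log-convexity of $\Gamma$ and the inequality $(1+\frac1{q+1})^q\ge5/3$ give $c_q^2\le\frac{3\pi}{10}(q+1)$. In all cases, $\mathrm{KL}(\nu,\nu_0)\le\log(\sqrt{q+1}\,\delta^{-q/2})$.

By concavity of the logarithm, $\log(e^{-y}+u)\ge\log(1+u)-y/(1+u)$. Take $y=\theta p(\xi'x)^2$ and $u=u(x)$. By (12), the $\nu$-mean of $y$ is $y_0+u$, where $y_0=\theta p(1-\delta)(\xi_0'x)^2$. As $\log(1+u)\ge u/(1+u)$, we obtain $\int\log f_\xi(x)\,d\nu\ge-y_0$.

On the event of the lemma, (10) therefore holds with

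$$L=-\frac{n\theta s(1-\delta)}{1+\zeta}-n\log m-\frac{n\theta p\delta}m-\log\big(\sqrt{q+1}\,\delta^{-q/2}\big).$$

The claim follows from Lemma 1, (8) and $p/m-s=p(1-g)/m$. $\square$

The last lemma compares $I_K$ with the Gaussian exponent.

**Lemma 4.** *Let $\eta=(1-2p)/\sigma=(K-2)/\sqrt{K-1}$. Then $I_K(\tau)\ge\tau/2-\eta\tau^{3/2}/3$ for $0<\tau<1$. For fixed $K$, the difference is $O(\tau^2)$ as $\tau\to0$.*

*Proof.* We have $I=\int_s^p\frac{u-s}{u(1-u)}du$. The density $2(u-s)/\Delta^2$ on $[s,p]$ has mean $\bar u=p-\Delta/3$. Put $w=(1-2p)\Delta/v$. By (8), $1+w=\sigma^2/v$ and

$$\bar u(1-\bar u)\le\sigma^2-(1-2p)\Delta/3=v(1+2w/3).$$

Jensen's inequality for the convex function $1/(u(1-u))$ gives

$$I\ge\frac{\tau}{2(1+2w/3)}=\frac\tau2-\frac\tau3\,\frac{w}{1+2w/3}\ge\frac\tau2-\frac\tau3\,\frac w{\sqrt{1+w}}=\frac\tau2-\frac\eta3\,\tau^{3/2}.$$

As $\tau\to0$, both $\Delta$ and $w$ are $O(\sqrt\tau)$, and each inequality in this display loses $O(\tau^2)$. $\square$

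### A.2 Proof of Theorem 1

**a)** Set

$$L=nI-\frac q2\log\frac{et}q-2q\theta,\qquad \varepsilon=\frac{qg}t\in(0,1),\qquad a=1-\varepsilon,\qquad \beta=\theta e^{1-\theta}\le1.$$

On $\{Q_n\ge t\}$, let $\lambda=n\Delta S_n^{-2}\overline Z_n/Q_n$. By (8),

$$\lambda'\overline Z_n=\Delta,\qquad \lambda'S_n^2\lambda=n\Delta^2/Q_n\le v.\tag{13}$$

Split $\{Q_n\ge t\}$ into the part $\mathcal E_1$ where $\|\lambda\|^2\le\sigma^2(1+\beta\varepsilon)$ and the remaining part $\mathcal E_2$. We show that each has probability at most $e^{-L}$.

*i) The event $\mathcal E_1$.* Put $d=a\varepsilon\sigma^2$, and note that $Kd=a\varepsilon(1-p)\le1/4$. We apply Lemma 1 with

$$\nu_0=N\Big(0,\frac{a\sigma^2}q\mathrm{Id}_q\Big),\qquad \nu=N\Big(a\lambda,\frac dq\mathrm{Id}_q\Big),$$

$$f_\xi(z)=(1+u)\,G(p-\xi'z)+\frac{e^{3/2}}2u^2,\qquad u=u(z)=\frac{kd\|z\|^2}q.$$

We bound the three terms of (10) in turn.

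*The first term.* Let $\omega=(1+u)e^{-u}\in(0,1]$. Since $1-\omega\le u^2/2$,

$$f_\xi(z)\ge\omega\,e^uG(p-\xi'z)+(1-\omega)e^{3/2}.$$

Moreover $\int\log G(p-\xi'z)\,d\nu=\log G(p-a\lambda'z)-u$. The concavity of the logarithm and $G\le e^{3/2}$ give

$$\int\log f_\xi(z)\,d\nu\ge\omega\log G(p-a\lambda'z)+\tfrac32(1-\omega)\ge\log G(p-a\lambda'z).$$

Let $E_x$ denote expectation for a Bernoulli variable $B$ with parameter $x$, and let $\phi(c)=E_s\log G(p+c(B-p))$. Since $E_s(p-B)=\Delta$ and $E_s(p-B)^2=v$, (13) implies

$$\frac1n\sum_i\log G(p-a\lambda'Z_i)\ge\phi(a).$$

The function $\phi$ is quadratic, with $\phi(1)=-\theta s$ and $\phi''=-2kv$. The Bernoulli$(s)$ law has density $G(B)/m$ with respect to the Bernoulli$(p)$ law. So, by Lemma 2 ii),

$$\phi'(1)=\frac1mE_p[(B-p)G'(B)]=\frac1mE_p[(B-p)F'(B)]=\frac{2D\sigma^2}m.$$

Consequently

$$\frac1n\sum_i\int\log f_\xi(Z_i)\,d\nu\ge-\theta s-\frac{2D\sigma^2\varepsilon}m-kv\varepsilon^2.\tag{14}$$

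*The second term.* For fixed $\xi$, let $Y=p-\xi'Z$, $\ r=EY^2/p=(p^2+\|\xi\|^2)/p$ and $U=\|Z\|^2/q$. We have $EU=1$. Applying $(H_K)$ to the coordinates of $Z$ gives $EU^2\le K$. By the Cauchy–Schwarz inequality and $(H_K)$, $E(U|Y|)\le\sqrt r$ and $E(UY^2)\le r$. Also $EF(Y)=m+D(\|\xi\|^2-\sigma^2)$. Using $G\le F$, $Kd\le1/4$ and $e^{3/2}/8<0.6$, we get

$$Ef_\xi(Z)\le\overline m(\xi):=m+D(\|\xi\|^2-\sigma^2)+kd\,\big(1+\alpha\sqrt r+Dr+0.6k\big).$$

On $\mathcal E_1$,

$$\int\|\xi\|^2d\nu=a^2\|\lambda\|^2+d\le\sigma^2(1-\varepsilon+a^2\beta\varepsilon)\le\sigma^2.$$

Hence $r$ and $\sqrt r$ have $\nu$-mean at most 1, and

$$\log\int\overline m\,d\nu\le\log m+\frac{\sigma^2\varepsilon}m\big(-D+Da^2\beta+akM\big).\tag{15}$$

*The third term.* On $\mathcal E_1$,

$$\mathrm{KL}(\nu,\nu_0)=\frac q2\Big[\log\frac1\varepsilon+a\Big(\frac{\|\lambda\|^2}{\sigma^2}-1\Big)\Big]\le\frac q2\Big[\log\frac tq+\theta+a\varepsilon\beta\Big].\tag{16}$$

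We now combine these bounds. By (14), (15) and $v\le\sigma^2\le\sigma^2M/m$, the first two terms of (10) together are at least

$$nI-\frac{n\sigma^2\varepsilon}m\big(D+kM+Da^2\beta\big).$$

By (9), $n\sigma^2\varepsilon/m\le qg(1+\rho)/(4\rho^2)$. Parts i) and iii) of Lemma 2 then bound this expression from below by $nI-\frac q2(1+a^2\beta)$. Subtract (16), and use $a^2+a\varepsilon=a\le1$ and $\theta+\beta\le4\theta$. The left side of (10) is at least $L$, so $\Pr(\mathcal E_1)\le e^{-L}$.

*ii) The event $\mathcal E_2$.* By (13),

$$\frac1n\sum_i(p-\lambda'Z_i)^2\le p^2-2p\Delta+v=s.$$

On $\mathcal E_2$, the vector $(p,-\lambda')'$ has squared norm greater than $p(1+\zeta)$, where $\zeta=(1-p)\beta\varepsilon$. So $\mathcal E_2$ is contained in the event of Lemma 3, which we apply with $\delta=q/(4t)$.

From $p\le2\sigma^2$ and (9),

$$n\theta\delta\,\frac{p(1-g)}m\le\frac{q\theta}{4\rho}=q\Big(\frac12+\frac k4\Big).$$

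Since $\delta\le1/4$ and $\zeta\le\theta e^{1-2\theta}\le1/2$, we have $(1-\delta)/(1+\zeta)\ge1/2$. With $s\ge pg$ and (9), this gives

$$n\theta s\,\frac{(1-\delta)\zeta}{1+\zeta}\ge\frac e2\,qg^3\,\frac{\sigma^2\theta^2}\tau\ge qR,\qquad R=\frac e2\,e^{-3\theta}\Big(\frac{\theta/2}{\sinh(\theta/2)}\Big)^2.$$

As $\sqrt{q+1}\le2^{q/2}$ and $\frac32\log2<1.04$, Lemma 3 yields

$$\Pr(\mathcal E_2)\le\Big(\frac{et}q\Big)^{q/2}\exp\big\{-nI+q\,(1.04+k/4-R)\big\}.$$

It remains to check that $1.04+k/4-R\le2\theta$. For $\theta\ge0.6$, this follows from $k\le\theta$ and $R\ge0$. For $\theta<0.6$, we have $k\le\rho\theta\le\theta^2/2\le0.18$, so $1.04+k/4<1.11$. Moreover $(\sinh(0.3)/0.3)^2<1.04$, so

$$R\ge1.3\,e^{-3\theta}=\tfrac23\,e^{\log1.95-3\theta}\ge\tfrac23(1+\log1.95)-2\theta\ge1.11-2\theta.$$

Thus $\Pr(\mathcal E_2)\le e^{-L}$, and (4) is proved.

Inequality (5) follows from Lemma 4, from $\theta\le2\sinh(\theta/2)=\sigma^{-1}\sqrt{t/(n-t)}$, and from $\sigma^{-2}=K^2/(K-1)\le K+2$.

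**b)** Let $Y=c+\lambda'Z$ with $c^2+\|\lambda\|^2=1$, and let $x\ge0$ be the standard deviation of $Y^2$. Since $Y^2\le1+\|Z\|^2$,

$$1+x^2=EY^4\le1+q+\operatorname{Cov}(Y^2,\|Z\|^2)\le1+q+x\sqrt{\gamma-q^2}.$$

So $x\le b$, where $b$ is the positive root of

$$b^2-q=b\sqrt{\gamma-q^2}.\tag{17}$$

Hence $EY^4\le1+b^2=K(\gamma,q)$.

**c)** Apply the argument of b), in dimension one, to each $\lambda'Z$. In that case $b^2+b^{-2}=\kappa+1$, so $1+b^2\le\kappa+2$. $\square$

### A.3 Proof of Theorem 2

In parts a) and b), $B$ is Bernoulli$(p)$, $V=(p-B)/\sigma$, and $R_2,\dots,R_q$ are independent Rademacher variables, independent of $B$.

**a)** Take

$$Z=\Big(V,\ \frac{(1-B)R_2}{\sqrt{1-p}},\ \dots,\ \frac{(1-B)R_q}{\sqrt{1-p}}\Big)'.$$

This vector is centered, with identity covariance. With $b$ as in (17), we have $(1-p)/p=b^2$. The variable $\|Z\|^2$ has mean $q$, equals $b^2$ on $\{B=1\}$ and is constant on $\{B=0\}$. Its variance is therefore $(b^2-q)^2/b^2=\gamma-q^2$, so $\gamma_4=\gamma$.

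Let $\hat s=n^{-1}\sum_iB_i$. Choosing the first coordinate in (1) gives

$$\frac{Q_n}n\ge\frac{(p-\hat s)^2}{(p-\hat s)^2+\hat s(1-\hat s)}.$$

The right side is decreasing in $\hat s\in[0,p]$ and equals $\tau$ at $\hat s=s$. Let $x=\lfloor ns\rfloor/n$. The usual lower bound for a binomial probability gives

$$\Pr(Q_n\ge t)\ge\Pr(\hat s=x)\ge\frac{e^{-n\,\mathrm{kl}(x,p)}}{n+1}.$$

Now $\mathrm{kl}(x,p)=I+\theta(s-x)+\mathrm{kl}(x,s)$. Since $0\le n(s-x)\le\min(1,ns)$ and $s\le1/2$,

$$n\,\mathrm{kl}(x,s)\le\frac{n(s-x)^2}{s(1-s)}\le2.$$

This proves (6). The limit follows from (6) and Theorem 1 b).

**b)** Consider first $Z=(V,R_2,\dots,R_q)'$. An affine function of $Z$ has the form $Y+W$, where $Y$ is affine in $V$ and $W$ is an independent Rademacher sum. Each value of $V$ has probability at least $p$, so $\max Y^2\le K\,EY^2$ and $EY^4\le K(EY^2)^2$. Also $EW^4\le3(EW^2)^2$. As $K\ge3$,

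$$E(Y+W)^4=EY^4+6\,EY^2EW^2+EW^4\le K(EY^2+EW^2)^2.$$

So this law satisfies $(H_K)$. It also satisfies (6), whose proof used only the first coordinate.

Let $L_n$ be the right side of (7). It suffices to prove (7) along subsequences on which $t/n$ has a limit $\tau_0\in[0,1]$.

If $0<\tau_0<1$, then $\theta$ is bounded and $q\log(et/q)=o(n)$. So $L_n\sim nI_K(\tau_0)$, and (4) and (6) give the result.

If $\tau_0=1$, again $L_n\sim nI_K(1)$. For the upper bound on the probability, apply (4) at level $\tau'n$ and let $\tau'\uparrow1$ after $n\to\infty$. For the lower bound, the law above has $\Pr(Q_n=n)\ge(1-p)^n$.

If $\tau_0=0$, then $\theta\to0$, and Lemma 4 gives

$$L_n=\frac t2\Big(1-\frac qt\log\frac{et}q\Big)+o(t).$$

This is of exact order $t$, because $\liminf t/q>1$. By (4), $\log\sup\Pr(Q_n\ge t)\le-L_n+o(t)$.

For the reverse inequality take $Z$ Gaussian. Then $Q_n/n$ has the law of $\chi_q^2/(\chi_q^2+\chi_{n-q}^2)$, with independent chi-square variables. The median of $\chi^2_{n-q}$ is at most $n$, so $\Pr(Q_n\ge t)\ge\frac12\overline F_q(x)$, where $x=nt/(n-t)\ge t$. Integrating the density over $[x,x+1]$ and using Stirling's formula, we get

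$$\overline F_q(x)\ge\frac{(x/2)^{q/2}e^{-(x+1)/2}}{(x+1)\Gamma(q/2)}\ge\frac cx\Big(\frac{et}q\Big)^{q/2}e^{-x/2},$$

with an absolute constant $c>0$. Since $x\sim t\to\infty$, the logarithm of the right side is $-L_n+o(t)$.

**c)** Let $r=4/K$, let $B$ be Bernoulli$(r)$, and let $N$ be an independent standard Gaussian vector. For $w\in\mathbb R^q$, the vector $Z=BN+(1-B/r)w$ is centered. If $w=0$ and $y=E(\lambda'Z)^2$, then

$$E(c+\lambda'Z)^4=c^4+6c^2y+3y^2/r\le\tfrac34K(c^2+y)^2.$$

By continuity, and compactness of the unit sphere in $(c,\lambda)$, the covariance stays invertible and $(H_K)$ holds for some small $w\ne0$.

If $\sum_iB_i\le q-1$, the distinct values among $Z_1,\dots,Z_n$ are almost surely linearly independent. Some $\lambda$ then satisfies $\lambda'Z_i=1$ for all $i$, and $Q_n=n$ by (1). Finally, Markov's inequality gives $\Pr(\sum_iB_i\ge q)\le nr/q\le1/2$. $\square$

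## References

[1] J.-Y. Audibert and O. Catoni. Robust linear least squares regression. *Annals of Statistics*, 39:2766–2794, 2011.

[2] R. R. Bahadur and L. J. Savage. The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27:1115–1122, 1956.

[3] P. Bertail, E. Gautherat, and H. Harari-Kermadec. Exponential bounds for multivariate self-normalized sums. *Electronic Communications in Probability*, 13:628–640, 2008.

[4] Z.-J. Cai and X. Fang. Third-moment $p$-Wasserstein bounds for self-normalized central limit theorems. arXiv:2612.12753, 2026.

[5] V. H. de la Peña, M. J. Klass, and T. L. Lai. Theory and applications of multivariate self-normalized processes. *Stochastic Processes and their Applications*, 119:4210–4227, 2009.

[6] B. Delyon. Exponential inequalities for sums of weakly dependent variables. *Electronic Journal of Probability*, 14:752–779, 2009.

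[7] A. Dembo and Q.-M. Shao. Large and moderate deviations for Hotelling's $T^2$-statistic. *Electronic Communications in Probability*, 11:149–159, 2006.

[8] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[9] E. M. Issouani, P. Bertail, and E. Gautherat. Exponential bounds for regularized Hotelling's $T^2$ statistic in high dimension. *Journal of Multivariate Analysis*, 203, 2024.

[10] B.-Y. Jing, Y. Liu, S. Wang, and W. Zhou. A geometric proof of multivariate self-normalized moderate deviations via ridge regularization. arXiv:2611.05822, 2026.

[11] X. Li, S.-H. Liu, Q.-M. Shao, H. Shi, and J.-Y. Xu. Necessary and sufficient conditions for the self-normalized central limit theorem for independent triangular arrays. arXiv:2611.08137, 2026.

[12] S.-H. Liu, Q.-M. Shao, H. Shi, and J.-Y. Xu. Sharp moderate deviations and uniform Berry–Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074, 2026.

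[13] W. Liu and Q.-M. Shao. A Cramér moderate deviation theorem for Hotelling's $T^2$-statistic with applications to global tests. *Annals of Statistics*, 41:296–322, 2013.

[14] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Annals of Statistics*, 50:2157–2178, 2022.

[15] T. Nishiyama and I. Sason. On relations between the relative entropy and $\chi^2$-divergence, generalizations and applications. *Entropy*, 22:563, 2020.

[16] R. I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. *Probability Theory and Related Fields*, 166:1175–1194, 2016.

[17] I. Pinelis. Extremal probabilistic problems and Hotelling's $T^2$ test under a symmetry condition. *Annals of Statistics*, 22:357–368, 1994.

[18] Q.-M. Shao. Self-normalized large deviations. *Annals of Probability*, 25:285–328, 1997.
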